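# A Worst-Case Comparison of Bounding Methods and MIS Cuts for the Integrated Aircraft Routing and Crew Pairing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the extended crew pairing formulation, a crew solution whose short connections cannot be routed is removed either by a minimally infeasible subset (MIS) cut or by a Benders cut, obtained by bounding the dual subproblem with artificial variables. Every MIS cut is known to be a Benders cut. We ask whether the artificial variables can be chosen so that Benders decomposition inherits the guarantee of MIS cuts, namely at most one iteration per MIS. We assume integer master solutions, fixed non-negative artificial columns, and arbitrary 0–1 routing and pairing data.

The answer depends on the numerical range $\kappa$ of the artificial coefficients. With $n$ short connections, at most $n^2$ MIS and one artificial variable, the best possible worst-case number of iterations is $2^{n\pm o(n)}/\kappa$ for $1\le\kappa\le2^n$. With any number of artificial variables and $\log\kappa\le c_\varepsilon n/\log n$, some instance with $n^{O_\varepsilon(1)}$ MIS requires $2^{(1-\varepsilon)n}$ iterations, even with Pareto-optimal and lifted cuts. If ties may be broken favorably, this condition on $\log\kappa$ is best possible up to a factor $O(\log\log n)$. Finally, for polynomial $\kappa$, a single set of routings with $2^{O_\varepsilon(\log^2n)}$ MIS gives the same lower bound for every choice of artificial variables, with crew data depending on that choice.

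**Key Words:** aircraft routing; crew pairing; Benders decomposition; artificial variables; feasibility cuts; lower bounds.

## Introduction

An airline that fixes its aircraft routes before building its crew pairings gives up some savings, because a crew can make a very tight connection only by staying on the same aircraft. Such a connection is called *short*. The two decisions can be integrated by a cutting plane method. A master problem selects crew pairings, a subproblem checks whether the aircraft can make all the short connections that they use, and a feasibility cut is returned when they cannot. This paper is concerned with the number of iterations of this process.

Cordeau et al. (2001) and Mercier et al. (2005) have applied Benders decomposition to the integrated problem. Cohn and Barnhart (2003) have introduced the *Extended Crew Pairing* (ECP) formulation and have proposed cuts that forbid a *minimally infeasible subset* (MIS) of short connections. Cuts of this form are also known as combinatorial Benders cuts (Codato and Fischetti (2006)).

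Our starting point is the work of Mercier (2007), who has shown that every MIS cut corresponds to an extreme ray of the Benders dual subproblem and that other extreme rays can be stronger. She has compared three ways of bounding the subproblem: an artificial variable for each linking constraint (model (a)), a common one for all of them (model (b)), or one in the convexity constraint (model (c)). She has proved that the extreme points of model (b) correspond to the extreme rays, and has strengthened the cuts by lifting and by the method of Magnanti and Wong (1981). These results describe the cuts that a model is able to produce. They do not say how many iterations it needs, or whether other artificial variables would do better.

Choosing artificial variables amounts to normalizing the dual subproblem. Fischetti et al. (2010) have proposed a linear normalization, Brandenberg and Stursberg (2019) have studied which linear normalizations give facets, and Hosseini and Turner (2021) have used general norms. (The minimal infeasible subsystems in these papers are those of a linear system and need not give MIS cuts.) Shah et al. (2024) and Cheng and Basu (2026) have shown that apparently better cuts can enlarge a branch-and-bound tree exponentially. We know of no earlier lower bound on the number of Benders iterations, relative to MIS cuts, that covers arbitrary artificial variables.

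We make three contributions. Let $n$ be the number of short connections, $M$ the number of MIS, and $\kappa$ the range of the artificial coefficients, which is 1 for models (a), (b) and (c). MIS cuts need at most $M$ iterations.

First, we settle the case of one artificial variable. The coefficients $1,2,4,\dots,2^{n-1}$ generate only MIS cuts, and any range $\kappa\le2^n$ allows a guarantee of $nM2^n/\kappa$ iterations. Conversely, every column of range $\kappa$ needs $2^{n-o(n)}/\kappa$ iterations on some instance with $M\le n^2$. In particular, model (b) can come close to complete enumeration where MIS cuts need at most $n^2$ iterations.

Second, we show that no number of artificial variables, combined with any tie-breaking and lifting, guarantees a number of iterations polynomial in $n$ and $M$ unless $\kappa=2^{\Omega(n)}$. For $\log\kappa\le c_\varepsilon n/\log n$, the worst case is at least $2^{(1-\varepsilon)n}$ with $M$ polynomial. A construction that relies on favorable tie-breaking shows that these conditions are nearly sharp.

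Third, we show that choosing the artificial variables after seeing the routings does not avoid the bound $2^{(1-\varepsilon)n}$. Here $\log\kappa$ must be at most a small multiple of $\sqrt n$, and $M$ is $2^{O_\varepsilon(\log^2(n\kappa))}$.

All results assume that the master problem is solved to integer optimality and that the artificial columns are non-negative and fixed. As in the examples of Mercier (2007), instances are given directly as ECP data. We do not claim that they arise from a timetable.

Section 1 recalls the formulation and Section 2 defines general bounding methods. Sections 3, 4 and 5 contain the three contributions, and Section 6 concludes. The lemmas are proved in Appendix A.

## 1 Mathematical Formulation

Let $L$, $K$ and $R$ be the sets of legs, pairings and complete aircraft routing solutions, and let $S=\{1,\dots,n\}$ be the set of short connections. Pairing $k$ has cost $c_k$. The binary constants $a_{ki}$, $d_{ks}$ and $b_{rs}$ indicate whether pairing $k$ covers leg $i$, whether it uses connection $s$, and whether routing $r$ uses connection $s$. With binary variables $x_k$ and $y_r$, the ECP model is

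$$\text{Minimize}\quad\sum_{k\in K}c_kx_k\tag{1}$$

subject to

$$\sum_{k\in K}a_{ki}x_k=1\qquad(i\in L)\tag{2}$$

$$\sum_{r\in R}b_{rs}y_r\ge\sum_{k\in K}d_{ks}x_k\qquad(s\in S)\tag{3}$$

$$\sum_{r\in R}y_r=1.\tag{4}$$

We write $v(X)=\sum_{s\in X}v_s$, denote by $\mathbf 1_X$ the incidence vector of $X$, and use $\log$ for the binary logarithm.

A set $X\subseteq S$ is *feasible* if some routing uses all its elements. We assume that every single connection is feasible. An MIS is an inclusion-minimal infeasible set. Any family of pairwise incomparable sets of size at least two is the family of MIS of some instance: it suffices to create one routing for each maximal set containing none of them.

A *cut* is a pair $(\alpha,\beta)$ with $\alpha\in\mathbb R_+^S$ such that $\alpha(X)\le\beta$ for every feasible $X$. The master problem consists of (1), (2) and the constraints $\sum_k\sum_s\alpha_sd_{ks}x_k\le\beta$ for the cuts found so far. An integer solution uses a set $F$ of short connections, each of them once, and a cut *removes* $F$ if $\alpha(F)>\beta$. The algorithm stops when $F$ is feasible. We count the iterations at which it is not.

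The MIS cut of an MIS $C\subseteq F$ is $(\mathbf 1_C,|C|-1)$. It removes every superset of $C$, so MIS cuts need at most $M$ iterations, however the MIS are selected.

## 2 General Bounding Methods

A *bounding method* introduces $p$ non-negative artificial variables, scaled to have unit cost. Variable $j$ has coefficient $e_{js}\ge0$ on the left of constraint (3) for connection $s$, and coefficient $e_{j0}\ge0$ on the right of constraint (4). For a given $F$, the bounded dual subproblem is

$$\text{Maximize}\quad\alpha(F)-\beta\tag{5}$$

subject to

$$\sum_{s\in S}b_{rs}\alpha_s\le\beta\qquad(r\in R)\tag{6}$$

$$\sum_{s\in S}e_{js}\alpha_s+e_{j0}\beta\le1\qquad(j=1,\dots,p)\tag{7}$$

$$\alpha_s\ge0\qquad(s\in S).\tag{8}$$

Let $w_{js}=e_{js}+e_{j0}$ and $\bar w_s=\max_jw_{js}$. We assume that $\bar w_s>0$ for all $s$, and define the *range* of the method as

$$\kappa=\max_s\bar w_s\,/\min_s\bar w_s .$$

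For infeasible $F$, a cut is *generated* at $F$ if it is an optimal solution of (5)–(8), rescaled so that $\alpha(F)=\beta+1$. A *strengthening* of $(\alpha,\beta)$ is any cut $(\alpha',\beta')$ with $\alpha'\ge\alpha$ and $\beta'\le\beta$.

An instance *requires* $T$ iterations if at least $T$ are performed, however ties in the master problem are broken, and even if every iteration adds all strengthenings of all cuts generated at $F$. Such a lower bound covers Pareto-optimal cuts and the lifting procedure of Mercier (2007). It also covers the primal subproblem (PSP) cuts, which are optimal for model (a) by Lemma 17 of that paper.

### 2.1 A covering formulation

Call $D\subseteq F$ a *repair* of $F$ if $F\setminus D$ is feasible, that is, if $D$ meets every MIS contained in $F$. Define

$$Q(F)=\{\xi\in\mathbb R_+^F:\ \xi(D)\ge1\text{ for every repair }D\},\qquad\varphi(\xi)=\max_j\Big(\sum_{s\in F}w_{js}\xi_s-e_{j0}\Big).$$

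**Lemma 1** *Let $F$ be infeasible. If $(\alpha,\beta)$ is generated at $F$, then the restriction of $\alpha$ to $F$ minimizes $\varphi$ over $Q(F)$. Conversely, every minimizer $\xi$, extended by zeros, gives a generated cut $(\xi,\xi(F)-1)$.*

This is the usual exchange of objective and normalization (Cornuéjols and Lemaréchal (2006); Fischetti et al. (2010)). It shows that model (b) solves the linear relaxation of the covering problem by which Cohn and Barnhart (2003) find a smallest MIS. Fischetti (2026) uses such relaxations to bound the size of infeasible subsystems.

**Example 1** *Let $F=\{1,2,3\}$ consist of pairwise incompatible connections, so that $Q(F)$ is defined by $\xi_s+\xi_t\ge1$ for $s\ne t$. Model (b) selects $\xi=(\frac12,\frac12,\frac12)$. A single artificial variable with column $(1,2,4)$ selects $\xi=(1,1,0)$, which is an MIS cut.*

### 2.2 Crew data

Let $B,P_1,\dots,P_m$ be disjoint subsets of $S$, and let $\mathcal E_i$ be a non-empty family of subsets of $P_i$. The corresponding *product family* is

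$$\mathcal F=\{B\cup E_1\cup\dots\cup E_m:\ E_i\in\mathcal E_i\}.$$

We call $B$ its *fixed part* and the $P_i$ its *cells*.

**Lemma 2** *Suppose that every $F\in\mathcal F$ is infeasible, and that the strengthenings of the cuts generated at $F$ together remove at most $N$ members of $\mathcal F$. Then there are crew data, with $2+\sum_i|\mathcal E_i|$ pairings of cost 0 or 1, for which the instance requires $|\mathcal F|/N$ iterations.*

## 3 A Single Artificial Variable

In this section $p=1$, and we drop the index $j$. By Lemma 1, the subproblem minimizes $\sum_sw_s\xi_s$ over $Q(F)$.

### 3.1 Columns that generate MIS cuts

Rapidly increasing weights are a standard way of imposing a lexicographic order. Here they also make the optimal solution integral.

**Proposition 3** *Let $0\le d<n$. Take $e_0=0$, $e_s=1$ for $1\le s\le d$, and $e_s=(d+1)2^{s-d-1}$ for $s>d$. Then every instance is solved in at most $2^dM$ iterations, and for $d=0$ every generated cut is an MIS cut. Consequently, for $1\le\kappa\le2^n$, some column of range at most $\kappa$ guarantees at most $nM2^n/\kappa$ iterations.*

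**Proof.** Let $C$ be the MIS in $F$ that minimizes $\sum_{s\in C}2^s$. For $c\in C$, the set
$$D_c=\{c\}\cup\{s\in F\setminus C:\ s>c\}$$
is a repair, since an MIS in $F\setminus D_c$ would have a smaller sum.

Let $\xi$ be optimal. Suppose that $\xi_t>0$ for some $t\in F\setminus C$ with $t>d$, and take the largest such $t$. Then $\xi_c=\xi(D_c)\ge1$ for all $c\in C$ with $c>t$. Add $\xi_t$ to $\xi_c$ for every $c\in C$ with $c<t$, and set $\xi_t$ to zero. Every repair meets $C$, either above or below $t$, so the new vector is in $Q(F)$. It is cheaper because $\sum_{s<t}w_s=w_t-1$, a contradiction.

The cut therefore removes every superset of $C\cup(F\cap\{1,\dots,d\})$. There are at most $2^dM$ such sets, and none can occur twice.

If $d=0$, then $\xi_c=\xi(D_c)\ge1$ for all $c\in C$, whence $\xi=\mathbf 1_C$. The cut has no positive coefficient outside $F$, because setting it to zero would create slack in (7) and allow the solution to be scaled up.

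Finally, the range is at most $n2^{n-d-1}$. If $\kappa\ge n$, the least $d\ge0$ with $n2^{n-d-1}\le\kappa$ satisfies $2^d\le n2^n/\kappa$. If $\kappa<n$, the trivial bound $2^n$ for model (b) suffices. □

### 3.2 A matching lower bound

The next lemma describes sets $F$ for which the subproblem combines all the MIS in $F$ into one cut. Its structure is a degenerate projective plane (Lehman (1979)) with a private set $E_i$ attached to each short line.

**Lemma 4** *Let $m\ge2$, let $F$ be partitioned into non-empty sets $U,V_1,\dots,V_m,E_1,\dots,E_m$, and let $V=\bigcup_iV_i$. Suppose that the MIS contained in $F$ are $V$ and the $m$ sets $U\cup V_i\cup E_i$. Put*
$$\delta=w(V)-w(U),\qquad\lambda_i=w(E_i),\qquad\theta=\frac1m\Big(\delta+\sum_i\lambda_i\Big).$$
*If $\theta<\delta$ and $0<\theta-\lambda_i<w(V_i)$ for all $i$, then the unique minimizer of $\varphi$ over $Q(F)$ equals $1-1/m$ on $U$ and $1/m$ on $F\setminus U$.*

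We find suitable sets $U$ and $V$ by the pigeonhole argument used for distinct subset sums (Erdős (1956)).

**Proposition 5** *For large $n$ and every bounding method with $p=1$ and range $\kappa$, some instance with $M\le n^2$ requires*
$$2^{\,n-O(n\log\log n/\log n)}/\kappa$$
*iterations, where the implied constant is absolute.*

**Proof.** Scale and renumber so that $1=w_1\le\dots\le w_n=\kappa$. Let $q$ be the largest even integer not exceeding $\log n$. Let $\eta=nH(12/q)=O(n\log\log n/\log n)$, where $H$ is the binary entropy function. At most $2^\eta$ subsets of $S$ lie within Hamming distance $12n/q$ of a given one. Put
$$m=\Big\lfloor\frac{n-\log(n\kappa)-\eta-1}{q+3}\Big\rfloor\le\frac nq .$$
If $m\le q$, then $n-\log\kappa\le\eta+O(\log^2n)$, and any instance requiring one iteration will do. Assume that $m>q$.

Reserve the first $mq$ connections for the cells. Let $A$ consist of the next $3m$, and let $Z$ consist of the rest. Put $a=w_{mq}$ and $a'=w_{mq+3m}$.

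*The sets $U$ and $V$.* We have $|Z|\ge\log(n\kappa)+\eta+1$, and the weights of the subsets of $Z$ fall into at most $n\kappa$ half-open unit intervals. One interval thus receives more than $2^\eta$ subsets, two of which differ in more than $12m$ elements. Deleting their common part gives disjoint sets $U,V_0\subseteq Z$ with
$$|V_0|\ge6m,\qquad|w(V_0)-w(U)|<1 .$$
In particular $U\neq\emptyset$. Partition $V=V_0\cup A$ into $V_1,\dots,V_m$, each containing at least six elements of $V_0$. Then
$$w(V_i)\ge6a',\qquad2ma<\delta<4ma'.\tag{9}$$

*The cells.* Let $P_i=\{i+jm:0\le j<q\}$ for $i=1,\dots,m$. For a set $J\subseteq\{0,\dots,q-1\}$ of size $q/2$, let $E_i(J)=\{i+jm:j\in J\}$. Since the weights are sorted,
$$0\le w(E_i(J))-w(E_1(J))\le\sum_{j=0}^{q-1}\big(w_{(j+1)m}-w_{jm+1}\big)\le a .$$
The numbers $w(E_1(J))$ lie in $(0,qa/2]$. Hence there is a family $\mathcal J$ of at least $\binom q{q/2}/(q/2)\ge2^q/q^2$ sets $J$ for which they lie in one interval of length $a$. Let $\mathcal E_i=\{E_i(J):J\in\mathcal J\}$. Any two members of $\bigcup_i\mathcal E_i$ differ in weight by at most $2a$.

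*The instance.* Let the MIS be $V$ and the sets $U\cup V_i\cup E$ with $E\in\mathcal E_i$. Then $M\le1+m2^q\le n^2$. Let $\mathcal F$ be the product family with fixed part $U\cup V$, and take $F\in\mathcal F$.

In the notation of Lemma 4, $\theta-\lambda_i$ differs from $\delta/m$ by at most $2a$. By (9), it lies strictly between $0$ and $6a'\le w(V_i)$. Moreover,
$$\theta\le\delta/m+qa/2<\delta/m+\delta/4<\delta .$$
Lemma 4 therefore determines on $F$ every cut $(\alpha,\beta)$ generated at $F$.

Let $(\alpha',\beta')$ be a strengthening, and let $D$ contain one element of each $V_i$. The set $S\setminus D$ is feasible and $\alpha(D)=1$. Hence
$$\alpha'(S\setminus D)\le\beta'\le\beta=\alpha(F\setminus D).$$
It follows that $\beta'=\beta$, that $\alpha'$ vanishes outside $F$, and that $\alpha'=\alpha$ on $F\setminus D$. A second, disjoint choice of $D$ gives $\alpha'=\alpha$.

This cut removes $F'\in\mathcal F$ only if $\alpha(F\setminus F')<1$, that is, only if $|F\setminus F'|<m$. As $|F'|=|F|$, at most $2^\eta$ sets are removed. By Lemma 2, the instance requires $(2^q/q^2)^m2^{-\eta}$ iterations. The result follows because $mq\ge n-\log\kappa-O(\eta)$ and $m\log q=O(\eta)$. □

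Propositions 3 and 5 show that, on instances with $M\le n^2$, the best column of range at most $\kappa\le2^n$ has a worst case of $2^{n\pm o(n)}/\kappa$ iterations.

## 4 Several Artificial Variables

With several artificial variables, $\varphi$ is no longer linear and can have many minimizers. We therefore look for a property that all minimizers share.

### 4.1 Two properties of generated cuts

The first lemma gives a set of connections on which generated cuts have small coefficients on average.

**Lemma 6** *Consider a bounding method of range at most $\kappa$, and put $\Lambda=\log(n\kappa)$. Let $u\ge1$ be an integer, and let $\mathcal P$ be a family of more than $u(\Lambda+1)$ disjoint non-empty subsets of $S$. There exist a union $W$ of all but at most $u\Lambda$ members of $\mathcal P$ and a vector $\gamma\in[0,1/u]^W$, with $\gamma(W)\ge1/4$, that have the following property. In any instance, if $F\subseteq W$ is infeasible and all its repairs have at least $\tau>0$ elements, then every cut generated at $F$ satisfies*
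$$\sum_{s\in F}\gamma_s\alpha_s\le2/\tau .$$

The second lemma shows that small coefficients limit the effect of any lifting. It is an approximate version of the midpoint argument of Jeroslow (1975) and Kaibel and Weltge (2015). A set *fills* a cell of even size $q$ if it contains at least $q/2$ of its elements.

**Lemma 7** *Let $\mathcal F$ be a product family of infeasible sets with $m$ cells of even size $q$, where $\mathcal E_i$ consists of all subsets of $P_i$ of size $q/2$. Let $t\ge1$ be an integer. Suppose that the following holds for every $F\in\mathcal F$ and every cut $(\alpha,\beta)$ generated at $F$. Whenever $X_1,X_2\subseteq B\cup P_1\cup\dots\cup P_m$ each leave at least $t$ of these cells unfilled, there are disjoint sets $D_1,D_2\subseteq F$ such that $X_1\setminus D_1$ and $X_2\setminus D_2$ are feasible and $\alpha(D_1\cup D_2)\le1$.*

*Then, for suitable crew data, the instance requires $\binom q{q/2}^{m-2t}2^{-m}$ iterations.*

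### 4.2 A lower bound for every bounding method

Our instances use random set systems similar to the dispersers of Sipser (1988). We need two elementary facts about independent events whose probabilities sum to $\Sigma$. The probability that none occurs is at most $e^{-\Sigma}$. If $\Sigma\le1$, the probability that at least $t$ occur is at most $\Sigma^t$.

**Proposition 8** *For every $\varepsilon\in(0,1/10]$ there is a constant $\Gamma$ with the following property. Let $q\ge\Gamma$ be even, let $\ell\ge\Gamma$ be an integer, and consider a bounding method whose range satisfies*
$$q\ell+2\varepsilon n+\Gamma\log\ell\,\log(n\kappa)\le n.\tag{10}$$
*Then some instance with $M\le\ell^{\Gamma q}$ requires $2^{(1-3\varepsilon)q\ell}$ iterations.*

**Proof.** Put
$$g=8\lceil640\,\varepsilon^{-1}\ln\ell\rceil,\qquad u=\lceil8g/\varepsilon\rceil,\qquad b=\lceil(g+2)/\varepsilon\rceil .$$
These numbers are $O_\varepsilon(\log\ell)$. For large $\Gamma$, we thus have $2u\le\Gamma\log\ell$, $g+qb\le\Gamma q\log\ell$, $bg\le\ell$ and $\varepsilon n\ge1$.

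*Blocks and cells.* Apply Lemma 6 to the family of singletons. By (10), $|W|\ge q\ell+2\varepsilon n$. Let $Z$ consist of the $\lceil\varepsilon n\rceil$ elements of $W$ with the largest $\gamma_s$, so that $\gamma(Z)\ge\varepsilon/4$. Since $\gamma_s\le\varepsilon/(8g)$, we can greedily form disjoint blocks $B_1,\dots,B_g\subseteq Z$ with
$$\varepsilon/(8g)\le\gamma(B_i)<\varepsilon/(4g).$$
Choose disjoint cells $P_1,\dots,P_\ell\subseteq W\setminus Z$ of size $q$.

*The routings.* For each $J\subseteq\{1,\dots,g\}$ of size $g/2$, let $H_J$ be the set of cells obtained in $b$ uniform draws, all draws being independent. With positive probability, both of the following hold.

(i) For any set $I$ of at least $3g/4$ block indices and any set of at most $g/4$ cells, some $J\subseteq I$ has $H_J$ disjoint from these cells.

(ii) Any set of at most $(1-\varepsilon)\ell$ cells contains $H_J$ for fewer than $\ell$ sets $J$.

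In (i), there are at least $\binom{3g/4}{g/4}\ge3^{g/4}$ candidates $J$. Each succeeds with probability at least $1-bg/(4\ell)\ge1/2$, so (i) fails with probability at most $2^{g+\ell-3^{g/4}}<1/2$. In (ii), the expected number of sets $J$ is at most $2^g(1-\varepsilon)^b\le1/4$, so (ii) fails with probability at most $2^\ell4^{-\ell}<1/2$.

Fix such sets $H_J$. Declare $X$ infeasible if, for some $J$, it contains $B_i$ for all $i\in J$ and fills all cells of $H_J$. Then $M\le2^{g+qb}\le\ell^{\Gamma q}$.

*The generated cuts.* Let $\mathcal F$ be the family of Lemma 7 with cells $P_1,\dots,P_\ell$ and fixed part $\bigcup_iB_i$. By (i), every $F\in\mathcal F$ is infeasible and its repairs have more than $g/4$ elements.

Let $(\alpha,\beta)$ be generated at $F$, and let $s_i$ minimize $\alpha$ on $B_i$. Lemma 6 gives $\sum_i\gamma(B_i)\alpha_{s_i}\le8/g$, and therefore
$$\sum_{i=1}^g\alpha_{s_i}\le64/\varepsilon .$$
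Call $i$ *light* if $\alpha_{s_i}\le512/(\varepsilon g)$. At most $g/8$ indices are not light.

Let $X_1$ and $X_2$ each leave at least $t=\lceil\varepsilon\ell\rceil$ cells unfilled. By (ii), each fills all cells of $H_J$ for fewer than $\ell$ sets $J$. We hit these sets $J$ greedily with light indices, first for $X_1$ and then for $X_2$, never using an index twice.

As long as at most $g/8$ indices have been used, every $J$ contains at least $g/4$ unused light indices. One unused light index then belongs to at least a quarter of the sets still to be hit. Each of the two stages thus takes at most $\lceil4\ln\ell\rceil\le5\ln\ell$ steps. The total is at most $10\ln\ell\le\varepsilon g/512$, which is indeed below $g/8$.

The elements $s_i$ selected in the two stages form disjoint sets $D_1,D_2\subseteq F$. Both $X_1\setminus D_1$ and $X_2\setminus D_2$ are feasible, and $\alpha(D_1\cup D_2)\le1$. By Lemma 7, the instance requires
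$$\binom q{q/2}^{\ell-2\lceil\varepsilon\ell\rceil}2^{-\ell}\ge2^{(1-3\varepsilon)q\ell}$$
iterations, provided that $\Gamma$ is large enough. □

**Proposition 9** *The following hold for any number of artificial variables.*

*(i) For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $n$, every bounding method with $\log\kappa\le c_\varepsilon n/\log n$ has an instance with $M\le n^{O_\varepsilon(1)}$ that requires $2^{(1-\varepsilon)n}$ iterations.*

*(ii) There is $c>0$ such that, for every $d\ge2$ and all $n$ large in terms of $d$, every bounding method with $\log\kappa\le cn/\log d$ has an instance that requires more than $(nM)^d$ iterations.*

**Proof.** For (i), apply Proposition 8 with $\varepsilon'=\min\{\varepsilon/7,1/10\}$, $q=2\lceil\Gamma/2\rceil$ and $\ell=\lfloor(1-3\varepsilon')n/q\rfloor$. With $c_\varepsilon=\varepsilon'/(2\Gamma)$, condition (10) holds for large $n$, and $(1-3\varepsilon')q\ell\ge(1-7\varepsilon')n$.

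For (ii), take $\varepsilon=1/10$, $q=2\lceil\log n\rceil$ and $\ell=\lceil C_0d^2\rceil$. Choose the absolute constant $C_0\ge\Gamma$ so that $0.7\ell>d(1+\Gamma\log\ell)$ for all $d\ge2$. Since $\log\ell=O(\log d)$, condition (10) holds if $c$ is small and $n$ is large. Then
$$(nM)^d\le2^{qd(1+\Gamma\log\ell)}<2^{0.7q\ell}.\qquad\square$$

The instance depends on the method only through $W$ and $\gamma$. If the method is invariant under permutations of $S$, one can take $W=S$ and $\gamma_s=1/n$ (see the proof of Lemma 6). A single instance therefore gives the bound in (i) for models (a), (b) and (c) together. It does so even if the algorithm alternates between them, or adds all their Pareto-optimal and lifted cuts at every iteration.

### 4.3 A nearly matching upper bound

**Proposition 10** *For every integer $g$ with $1\le g\le n$, there is a bounding method with $\lceil n/g\rceil$ artificial variables and range at most $(4g)^{n/g}$ for which a suitable choice among the optimal extreme points solves every instance in at most $M^{2^g}$ iterations.*

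**Proof.** Partition $S$ into $p=\lceil n/g\rceil$ groups $G_1,\dots,G_p$ of size at most $g$, and let $\rho=4g$. Put $e_{j0}=0$. For $s\in G_i$, put
$$e_{js}=0\ \text{ if }i<j,\qquad e_{js}=2\rho^j\ \text{ if }i=j,\qquad e_{js}=\rho^i\ \text{ if }i>j.$$
The range is $\rho^{p-1}$.

Let $j$ be the least index for which $F\cap(G_1\cup\dots\cup G_j)$ is infeasible. Every MIS in this set has a non-empty intersection with $G_j$, which we call its trace. Select one such MIS for each trace that occurs, and let $U$ be the union of these at most $2^g$ sets.

Consider the non-negative vectors on $U\cap G_j$ that give weight at least 1 to every $D\subseteq U\cap G_j$ meeting all traces. Let $\xi$ be one of minimum total weight $\mu$, so that $1\le\mu\le g$. Extend $\xi$ by ones on $U\setminus G_j$ and by zeros on $F\setminus U$. A repair either meets $U\setminus G_j$ or meets all traces, so $\xi\in Q(F)$.

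In the maximum defining $\varphi(\xi)$, term $j$ equals $2\rho^j\mu$ and later terms vanish. Earlier terms are at most $\rho^j\mu+4g\rho^{j-1}\le2\rho^j\mu$. Hence $\varphi(\xi)=2\rho^j\mu$.

Now let $\xi'\in Q(F)$ have total weight $\sigma$ on the groups after $G_j$. A set $D$ as above becomes a repair when all elements of $F$ in these groups are added to it. Thus $\xi'$ has weight at least $(1-\sigma)\mu$ on $G_j$, and
$$\varphi(\xi')\ge2\rho^j(1-\sigma)\mu+\rho^{j+1}\sigma\ge2\rho^j\mu .$$

So $\xi$ is optimal. By Lemma 1, the optimal solutions of (5)–(8) with $\alpha=0$ outside $U$ form a non-empty face. An extreme point of this face gives a cut that removes every superset of $U$. There are at most $M^{2^g}$ possible sets $U$, and none occurs twice. □

Taking $g=\lfloor\frac12\log n\rfloor$ gives at most $M^{\sqrt n}$ iterations with $\log\kappa=O(n\log\log n/\log n)$. Taking $g=\lfloor\log d\rfloor$ gives at most $M^d$ iterations with $\log\kappa=O(n\log\log(4d)/\log d)$. The two conditions in Proposition 9 are therefore sharp up to these iterated logarithms.

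Proposition 10 also separates one artificial variable from several. Fix $r\in(1,2)$ and allow range $r^n$ with favorable tie-breaking. Several artificial variables can then guarantee a number of iterations polynomial in $M$. By Proposition 5, a single one needs $(2/r)^{n-o(n)}$ iterations on some instance with $M\le n^2$.

## 5 Bounding Methods Adapted to the Routings

So far, the routings were chosen after the bounding method. A planner who knows $R$ could instead adapt the artificial variables to it. We now construct routings that are difficult for all methods of moderate range.

**Lemma 11** *Let $\varepsilon\in(0,1/10]$, let $\ell\ge10$ be an integer, and let $N\ge\varepsilon^{-1}\ln\ell$. Put $\mu=400N$, $h=\lceil(1-\varepsilon)\ell\rceil$ and $\tau=\ell/(8\mu)$, and assume that $\mu^2\le\ell/2$. There is a list of at most $e^{\mu^2}$ non-empty sets $H_j\subseteq\{1,\dots,\ell\}$, each of size at most $6\mu^2$, such that:*

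*(i) every set of at least $h-2\tau$ elements contains some $H_j$;*

*(ii) every set of at most $h-\varepsilon\ell$ elements contains $H_j$ for fewer than $\ell$ indices $j$;*

*(iii) for every set $Y$ of $h$ elements and every integer vector $\nu\in[0,N]^Y$ with $\nu(Y)=\ell$, fewer than $\tau$ indices $j$ satisfy both $H_j\subseteq Y$ and $\nu(H_j)<\mu^2/2$.*

**Proposition 12** *For every $\varepsilon\in(0,1/10]$ there is a constant $\Gamma$ with the following property. Let $n\ge2$ and $\kappa\ge1$ satisfy $\Lambda=\log(n\kappa)\le\sqrt n/\Gamma$. There is a set of routings with $M\le2^{\Gamma\Lambda^2}$ such that, for every bounding method of range at most $\kappa$, some crew data require $2^{(1-6\varepsilon)n}$ iterations.*

**Proof.** Let $q\ge8$ be even and large in terms of $\varepsilon$. Take $\Gamma$ large in terms of both, which also forces $n$ to be large. Fix $\ell=\lfloor n/q\rfloor$ disjoint cells $P_1,\dots,P_\ell$ of size $q$, identified with their indices. Put
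$$u=\lfloor\varepsilon\ell/\Lambda\rfloor,\qquad N=\frac{8q\ell}{\varepsilon u}\in\Big[\frac{8q\Lambda}{\varepsilon^2},\frac{16q\Lambda}{\varepsilon^2}\Big].$$
The hypotheses of Lemma 11 hold. Declare $X$ infeasible if it fills all cells of some $H_j$. Then $M\le e^{\mu^2}2^{6q\mu^2}\le2^{\Gamma\Lambda^2}$.

*The crew data.* Given a bounding method, apply Lemma 6 to the cells. The set $W$ contains at least $h$ of them. In each such cell $P_i$, let $s_i$ maximize $\gamma$. Let $Z$ consist of the $\lceil\varepsilon\ell\rceil$ cells of $W$ with the largest $\gamma_{s_i}$, so that
$$\sum_{i\in Z}\gamma_{s_i}\ge\varepsilon/(4q).$$
Let $Y\supseteq Z$ consist of $h$ cells of $W$.

For $i\in Z$, the integers $\lfloor8q\ell\gamma_{s_i}/\varepsilon\rfloor$ are at most $N$, and their sum is at least $2\ell-|Z|\ge\ell$. Decrease them to non-negative integers $\nu_i$ of sum $\ell$, and put $\nu_i=0$ on $Y\setminus Z$.

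Delete from $Y$ one cell of each $H_j$ counted in Lemma 11(iii). The remaining set $Y'$ has more than $h-\tau$ cells, and
$$\nu(H_j)\ge\mu^2/2\qquad\text{whenever }H_j\subseteq Y'.\tag{11}$$
Let $B$ consist of $q/2$ elements, including $s_i$, from each cell $i\in Y'\cap Z$. Let $\mathcal F$ be the family of Lemma 7 with fixed part $B$ and with the $m\ge(1-3\varepsilon)\ell-1$ cells of $Y'\setminus Z$.

*The generated cuts.* By Lemma 11(i), every $F\in\mathcal F$ is infeasible and its repairs have more than $\tau$ elements. By Lemma 6, a cut generated at $F$ satisfies
$$\sum_{i\in Y'\cap Z}\nu_i\alpha_{s_i}\le\frac{8q\ell}\varepsilon\cdot\frac2\tau=\frac{128q\mu}\varepsilon.\tag{12}$$

Take $X_1$ and $X_2$ as in Lemma 7, with $t=\lceil\varepsilon\ell\rceil$. Each fills at most $h-\varepsilon\ell$ cells, all in $Y'$. By Lemma 11(ii), each fills all cells of $H_j$ for fewer than $\ell$ indices $j$.

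Put $\pi_i=2\nu_i\ln(8\ell)/\mu^2\le1/2$. Independently for each $i\in Y'\cap Z$, place $s_i$ in $D_1$ with probability $\pi_i$, in $D_2$ with probability $\pi_i$, and otherwise in neither. Deleting $s_i$ from $X_1$ or $X_2$ leaves cell $i$ unfilled, because these sets meet that cell only inside $B$.

By (11), a given $H_j$ remains filled with probability at most $1/(8\ell)$. Hence $X_1\setminus D_1$ and $X_2\setminus D_2$ are both feasible with probability at least $3/4$. By (12), the expectation of $\alpha(D_1\cup D_2)$ is at most
$$\frac{512\,q\ln(8\ell)}{\varepsilon\mu}\le\frac12,$$
since $\ln(8\ell)\le\Lambda$ and $\mu\ge3200q\Lambda/\varepsilon^2$. By Markov's inequality, some outcome meets all the conditions of Lemma 7. The instance thus requires
$$\binom q{q/2}^{(1-5\varepsilon)\ell-3}2^{-\ell}\ge2^{(1-6\varepsilon)n}$$
iterations. □

## 6 Conclusion

Although all MIS cuts are Benders cuts, a bounded dual subproblem need not share their guarantee. With integer master solutions and fixed non-negative artificial columns, a number of iterations polynomial in $n$ and $M$ can be guaranteed only with coefficients of exponential range. Pareto-optimal cuts and lifting do not change this, and range $2^{n-1}$ suffices. For one artificial variable, the trade-off between range and iterations is determined up to a factor $2^{o(n)}$.

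These are asymptotic worst-case results, and they do not make MIS cuts preferable on every instance. If the feasible sets are those of size at most $n/2$, for example, one extreme ray replaces exponentially many MIS cuts. The results do give a reason to add an MIS cut alongside each Benders cut, since this restores the bound of $M$ iterations.

We have not treated fractional master solutions, artificial columns of mixed sign, or columns that change arbitrarily during the run. It also remains open whether the iterated logarithms in Section 4.3 can be removed, and whether Proposition 12 holds with polynomially many MIS.

## Appendix A

**Proof of Lemma 1.** Let $(\alpha,\beta)$ be a cut with $\alpha(F)=\beta+1$, and let $\xi$ be the restriction of $\alpha$ to $F$. Every repair satisfies $\xi(D)=\alpha(F)-\alpha(F\setminus D)\ge1$, so $\xi\in Q(F)$. The largest left-hand side of (7) is at least $\varphi(\xi)$, with equality if $\alpha$ vanishes outside $F$.

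Conversely, every $\xi\in Q(F)$ gives a cut $(\xi,\xi(F)-1)$, because $F\setminus X$ is a repair whenever $X$ is feasible. Since singletons are feasible, $\xi(F)-1\ge\xi_s$, and hence $\varphi(\xi)\ge\bar w_s\xi_s$, for all $s\in F$. Thus $\varphi$ attains a positive minimum $\varphi^*$ on $Q(F)$.

Every solution of (6)–(8) with objective value $t>0$ is $t$ times a cut with $\alpha(F)=\beta+1$, and so $t\le1/\varphi(\xi)\le1/\varphi^*$. A minimizer extended by zeros attains $t=1/\varphi^*$. Both assertions follow. □

**Proof of Lemma 2.** Divide the legs into groups $0,\dots,m$. One pairing of cost 0 covers group 0 and uses $B$. For each $i$ and each $E\in\mathcal E_i$, one pairing of cost 0 covers group $i$ and uses $E$. A last pairing, of cost 1, covers all legs and uses no short connection. The crew solutions of cost 0 correspond to the members of $\mathcal F$, and the master problem returns one of them until all have been removed. □

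**Proof of Lemma 4.** A repair meets $V$, and it meets either $U$ or each of the sets $V_i\cup E_i$. The stated vector is therefore in $Q(F)$.

Let $\xi\in Q(F)$, and let $u$, $v_i$ and $t_i$ be its minima on $U$, $V_i$ and $E_i$. Repairs formed from the corresponding elements give $u+v_i\ge1$ for all $i$, and
$$\sigma(I):=\sum_{i\in I}v_i+\sum_{i\notin I}t_i\ge1\qquad(\emptyset\ne I\subseteq\{1,\dots,m\}).$$

The numbers $\mu_i=w(V_i)+\lambda_i-\theta$ are positive and sum to $w(U)$. The numbers $\pi_i=1-\lambda_i/\theta$ lie in $(0,1)$ and sum to $\delta/\theta>1$. Thus $\pi$ is interior to $\{z\in[0,1]^m:\sum_iz_i\ge1\}$, which is the convex hull of the non-zero binary vectors. There is consequently a random non-empty set $I$, taking every possible value with positive probability, such that $\Pr(i\in I)=\pi_i$. Then
$$\sum_{s\in F}w_s\xi_s\ge w(U)u+\sum_i\big(w(V_i)v_i+\lambda_it_i\big)=\sum_i\mu_i(u+v_i)+\theta\,\mathbb E\,\sigma(I)\ge w(U)+\theta .$$

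The stated vector attains equality. Conversely, equality forces $\xi$ to be constant on each part, with $u+v_i=1$ for all $i$ and $\sigma(I)=1$ for all $I$. The full index set gives $v_i=1/m$, and removing $i$ from it gives $t_i=v_i$. □

**Proof of Lemma 6.** Multiplying all columns by a common factor does not change the generated cuts, so assume that $\min_s\bar w_s=1$. Let $f(X)=\max_j\sum_{s\in X}w_{js}$. Then $1\le f(X)\le n\kappa$ for non-empty $X$.

Start with $W=\bigcup\mathcal P$. As long as deleting at most $u$ members of $\mathcal P$ reduces $f(W)$ by more than half, do so. After $\lceil\Lambda\rceil$ steps, $W$ would be non-empty with $f(W)<1$. The process therefore stops after fewer than $\Lambda$ steps.

Let $\Omega$ be the convex hull of the vectors $(w_{js}/f(W))_{s\in W}$. By the minimax theorem,
$$\max_{\omega\in\Omega}\sum_{s\in W}\min\{\omega_s,1/u\}=\min_{\zeta\in[0,1]^W}\ \max_{\omega\in\Omega}\sum_{s\in W}\big((1-\zeta_s)\omega_s+\zeta_s/u\big).$$
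If more than $u$ coordinates of $\zeta$ are at least $1/2$, the sum on the right exceeds $1/2$. Otherwise, delete the members of $\mathcal P$ containing these coordinates. The remaining set $X$ has $f(X)\ge f(W)/2$, so the inner maximum is at least $1/4$. We may therefore take $\gamma_s=\min\{\omega_s,1/u\}$ for a maximizer $\omega$ of the left-hand side.

If all repairs of $F\subseteq W$ have at least $\tau$ elements, then $\mathbf 1_F/\tau\in Q(F)$. By Lemma 1, a generated cut satisfies
$$\sum_{s\in F}w_{js}\alpha_s\le f(W)/\tau+e_{j0}\qquad(j=1,\dots,p).$$
Since $F$ is itself a repair, $\tau e_{j0}\le|F|e_{j0}\le f(W)$. Hence $\sum_{s\in F}\omega_s\alpha_s\le2/\tau$ for all $\omega\in\Omega$, which proves the lemma.

The last paragraph is valid for any $W$. If the method is invariant under permutations and $W=S$, averaging a column that attains $f(S)$ over all permutations shows that $\mathbf 1_S/n\in\Omega$. One can then take $\gamma=\mathbf 1_S/n$. □

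**Proof of Lemma 7.** Let $(\alpha',\beta')$ strengthen a cut $(\alpha,\beta)$ generated at $F$, and let $F'\in\mathcal F$ differ from $F$ in at least $2t$ cells. Partition these cells into two classes of at least $t$ cells each. For $i=1,2$, let $X_i$ agree with $F\cap F'$ on the cells of class $i$ and with $F\cup F'$ elsewhere. Then $X_i$ fills no cell of class $i$, and
$$\mathbf 1_{X_1}+\mathbf 1_{X_2}=\mathbf 1_F+\mathbf 1_{F'} .$$
With $D_1$ and $D_2$ given by the hypothesis,
$$\alpha'(F')+\alpha'\big(F\setminus(D_1\cup D_2)\big)\le\alpha'(X_1\setminus D_1)+\alpha'(X_2\setminus D_2)\le2\beta' .$$
The second term on the left is at least $\alpha(F)-1=\beta\ge\beta'$. Hence $\alpha'(F')\le\beta'$.

Only sets differing from $F$ in fewer than $2t$ cells can thus be removed. There are at most $2^m\binom q{q/2}^{2t}$ of them, and Lemma 2 applies. □

**Proof of Lemma 11.** Let $\rho=\mu^2/\ell$ and $\sigma=-\ln(1-\rho)\in[\rho,2\rho]$. Draw $k=\lceil e^{\mu+\sigma(\ell-h)}\rceil$ independent sets $H_j$, each containing every element independently with probability $\rho$. Note that $k\le2e^{\mu+2\varepsilon\mu^2}\le e^{\mu^2/2}$.

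By the Chernoff bound, some $H_j$ is empty or larger than $6\mu^2$ with probability at most $k(e^{-\mu^2}+2^{-6\mu^2})$. The expected number of $H_j$ contained in a given set of $h-t$ elements lies between $e^{\mu-\sigma t}$ and $2e^{\mu-\sigma t}$.

For a set as in (i), this expectation is at least $e^{\mu/2}\ge\ell^2$. Thus (i) fails with probability at most $2^\ell e^{-\ell^2}$.

For a set as in (ii), it is at most $2e^{\mu-\varepsilon\mu^2}\le1/4$. Thus (ii) fails with probability at most $2^\ell4^{-\ell}$.

For (iii), fix $Y$ and $\nu$. Conditionally on $H_j\subseteq Y$, the quantity $\nu(H_j)$ is a sum of independent terms in $[0,N]$, and its mean is $\mu^2$. By the Chernoff bound, it is below $\mu^2/2$ with probability at most $e^{-\mu^2/(8N)}=e^{-50\mu}$. The expected number of indices counted in (iii) is therefore at most $2e^{-49\mu}\le e^{-48\mu}$. There are at least $\tau$ of them with probability at most $e^{-48\mu\tau}=e^{-6\ell}$, and there are at most $2^\ell4^\ell$ pairs $(Y,\nu)$.

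The four failure probabilities sum to less than 1. □
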